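# A Short Proof of Global Convergence for the Incremental Gauss-Newton Algorithm with Adaptive Stepsize Rule

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper revisits the Extended Kalman Filter with stepsize (EKF-S), an incremental Gauss-Newton method for nonlinear least squares problems. Moriyama, Yamashita and Fukushima showed that their stepsize rule drives the gradient of the objective function to zero. Their result requires bounded iterates, Lipschitz continuous component gradients, bounded regularization parameters and a uniform positive definiteness condition. We give a short, self-contained proof of this theorem. It rests on a single inequality, which describes one pass through the data as an inexact Newton-type step. Like the original proof, it uses the Lipschitz condition on the segments joining consecutive outer iterates. An example shows that imposing the condition only at the iterates is not enough.

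## 1 Introduction

Let $g_i:\Re^n\to\Re^{r_i}$, $i=1,\dots,m$, be continuously differentiable. We are concerned with the least squares problem

$$
\begin{array}{ll}
\text{minimize} & f(x)=\displaystyle\sum_{i=1}^m f_i(x),\qquad f_i(x)=\tfrac12\|g_i(x)\|^2,\\
\text{subject to} & x\in\Re^n .
\end{array}
\tag{1}
$$

With $\nabla g_i(x)$ denoting the $n\times r_i$ transposed Jacobian, we have $\nabla f_i(x)=\nabla g_i(x)g_i(x)$.

An incremental method for (1) moves the iterate after each data block $g_i$, and one pass through the blocks is called a cycle. The Extended Kalman Filter (EKF) is the incremental form of the Gauss-Newton method. Bertsekas [1] analyzed its convergence and showed that its steps have length $O(1/k)$ in the $k$th cycle. To allow longer steps, Moriyama, Yamashita and Fukushima [7] introduced an adaptive stepsize $\alpha^k\ge1$. Their main result [7, Theorem 1] states that, under the assumptions recalled in Section 3, the gradient of $f$ at the outer iterates tends to zero. Gürbüzbalaban, Ozdaglar and Parrilo [6] later applied the same rule to an incremental Newton method, and they refer to the argument of [7] for global convergence. We know of no simpler proof in the literature.

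The proof in [7] is built on one proposition and eight lemmas. It derives a closed form for the inner iterates from recursive linear least squares. It then shows that an auxiliary vector tends to zero along a subsequence, and transfers this property to the gradient. Next, it obtains convergence of the objective values from an upper bound on the stepsize and the supermartingale convergence theorem. Finally, it rules out infinitely many passages of the gradient norm from $\varepsilon$ to $\varepsilon/2$.

The proof below needs none of these stages. The scaling matrices are of order $k$, but change by only $O(1)$ during a cycle. Hence we may replace them all by the last matrix of the cycle and simply add up the steps. This gives one residual inequality, valid for every admissible stepsize. The inequality implies that two series converge. The first forces the squared gradient norm to have a limit, and the second forces that limit to be zero.

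Several ingredients come from earlier work. The linear growth of the matrices is due to [1] and [7, Lemma 4], and is proved again here. The stepsize rule and its use with the descent lemma are due to [7]. Treating a cycle as a full step with an error is standard; see [2]. The interpretation as an inexact Newton method in the sense of [5] appears in [6], where it is derived from the closed form and used to study convergence rates. The device of summing the variations of the squared gradient norm comes from Bottou's analysis of stochastic gradient methods [3]; see also [4, Section 4].

Section 2 recalls the algorithm. Section 3 lists the assumptions and proves the residual inequality, and Section 4 deduces the theorem. Section 5 concludes, and Appendix A contains the example on the Lipschitz condition.

Superscripts on $x,d,p,A,H,\alpha,\lambda,\delta$ count cycles, and the $m$th power of $\lambda^k$ is written $(\lambda^k)^m$. We use the Euclidean norm and its induced matrix norm. For symmetric matrices, $P\succeq Q$ means that $P-Q$ is positive semidefinite. The constants in $O(\cdot)$ do not depend on $k$ or $i$.

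## 2 Algorithm

We recall the method of [7]. Since the theorem concerns infinite sequences, the termination test is omitted.

**Extended Kalman Filter with stepsize (EKF-S)**

**Step.0** Fix $x_1^1\in\Re^n$, $c>0$ and $\delta^1>0$. Put $H_0^1:=\delta^1I$ and $k:=1$.

**Step.1** Select a stepsize $\alpha^k$ and a number $\lambda^k\in(0,1]$ with $1-(\lambda^k)^m\le c/k$.

**Step.2** For $i=1,\dots,m$, put $A_i^k:=\nabla g_i(x_i^k)\nabla g_i(x_i^k)^T$ and compute

$$
H_i^k:=\lambda^kH_{i-1}^k+A_i^k, \tag{2}
$$

$$
d_i^k:=(H_i^k)^{-1}\nabla f_i(x_i^k),\qquad x_{i+1}^k:=x_i^k-\alpha^kd_i^k. \tag{3}
$$

**Step.3** Select $\delta^{k+1}\ge0$, and put $x_1^{k+1}:=x_{m+1}^k$ and $H_0^{k+1}:=H_m^k+\delta^{k+1}I$. Increase $k$ by one and return to **Step.1**.

All the matrices $H_i^k$ are symmetric positive definite, so the method is well defined. We describe the motion in the $k$th cycle by

$$
p^k=x_1^{k+1}-x_1^k,\qquad s_k=\|p^k\|,\qquad w_k=\sum_{i=2}^m\|x_i^k-x_1^k\|.
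$$

## 3 Assumptions and Lemmas

We work under the following hypotheses, numbered as in [7].

**Assumption 1** *There is a compact set $X$ containing all the iterates $x_i^k$ and all the segments $[x_1^k,x_1^{k+1}]$.*

**Assumption 2** *For some $L>0$, we have $\|\nabla f_i(x)-\nabla f_i(y)\|\le L\|x-y\|$ for all $x,y\in X$ and all $i$.*

**Assumption 3** *For some $\eta\in(0,1)$ and all $k$, we have $1\le\alpha^k\le\max(1,\alpha_*^k)$, where*

$$
\alpha_*^k=\frac{1-\eta}{L}\,\frac{(p^k)^TH_m^kp^k}{s_kw_k+\frac m2s_k^2}\quad\text{if }p^k\ne0,\qquad \alpha_*^k=0\quad\text{if }p^k=0 .
$$

**Assumption 4** *The sequence $\{\delta^k\}$ is bounded.*

**Assumption 5** *For some $b>0$, we have $\delta^kI+\sum_{i=1}^mA_i^k\succeq bI$ for all $k\ge2$.*

The wording differs from [7] in two places. First, Assumption 1 of [7] mentions only the iterates. However, the proof there applies the descent lemma on the segments $[x_1^k,x_1^{k+1}]$ in its inequality (44), so it implicitly needs the Lipschitz condition on them. This is automatic when $X$ is convex, and Appendix A shows that the theorem is false if the segments are left out. Second, our Assumption 5 is only the case $i=m$ of the corresponding assumption in [7]. The other cases are not needed.

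By continuity, $f$, $\nabla f_i$ and $\nabla g_i$ are bounded on $X$. We begin with the size of the matrices $H_i^k$.

**Lemma 1** *Under Assumptions 1, 4 and 5, we have for $i=1,\dots,m$*

$$
\|H_i^k\|=O(k),\qquad \|H_m^k-H_i^k\|=O(1),\qquad \|(H_i^k)^{-1}\|=O(1/k).
$$

**Proof :** Since $\lambda^k\le1$ and the $A_i^k$ and $\delta^k$ are bounded, each update increases the norm of the matrix by at most a constant. This is the first estimate. The second follows from the first, because

$$
H_i^k-H_{i-1}^k=A_i^k-(1-\lambda^k)H_{i-1}^k,\qquad 0\le 1-\lambda^k\le1-(\lambda^k)^m\le c/k .
$$

For the third, let $k>\max(1,2c)$ and $\rho=1-2c/k\in(0,1)$. If $k/2<l\le k$, then $(\lambda^l)^m\ge\rho$, so (2) and Assumption 5 give

$$
H_m^l\succeq(\lambda^l)^m\Big(H_m^{l-1}+\delta^lI+\sum_{i=1}^mA_i^l\Big)\succeq\rho\,(H_m^{l-1}+bI).
$$

Applying this for all $\lceil k/2\rceil$ such values of $l$, we get

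$$
H_m^k\succeq b\,(\rho+\rho^2+\dots+\rho^{\lceil k/2\rceil})\,I\succeq\frac{bk}{2}\Big(1-\frac{2c}{k}\Big)^kI .
$$

Here $(1-2c/k)^k\to e^{-2c}>0$. In view of the second estimate, the smallest eigenvalue of each $H_i^k$ is therefore at least a fixed positive multiple of $k$ for large $k$. The finitely many remaining matrices are invertible, and the third estimate follows. **QED**

Now define

$$
q_k=\frac{(p^k)^TH_m^kp^k}{\alpha^ks_k}\quad\text{if }p^k\neq0,\qquad q_k=0\quad\text{if }p^k=0 .
$$

The next lemma bounds the residual of $p^k$ in the Newton-type equation $\frac1{\alpha^k}H_m^kp=-\nabla f(x_1^k)$.

**Lemma 2** *Under Assumptions 1–5, there is a constant $C>0$ such that, for all $k$,*

$$
\Big\|\nabla f(x_1^k)+\frac1{\alpha^k}H_m^kp^k\Big\|+\frac{mL}{2}s_k\;\le\;(1-\eta)\,q_k+\frac Ck . \tag{4}
$$

**Proof :** By (3), we have $p^k=-\alpha^k\sum_{i=1}^m d_i^k$ and $H_i^kd_i^k=\nabla f_i(x_i^k)$. Hence

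$$
\nabla f(x_1^k)+\frac1{\alpha^k}H_m^kp^k=\sum_{i=1}^m\big(\nabla f_i(x_1^k)-\nabla f_i(x_i^k)\big)-\sum_{i=1}^m(H_m^k-H_i^k)\,d_i^k .
$$

The first sum has norm at most $Lw_k$. By Lemma 1, each $d_i^k$ is $O(1/k)$, and so is the second sum. Thus the left-hand side of (4) is at most

$$
L\Big(w_k+\frac m2s_k\Big)+O(1/k).
$$

If $\alpha^k>1$, then Assumption 3 gives $p^k\ne0$ and $\alpha^k\le\alpha_*^k$, which is exactly the inequality $L(w_k+\frac m2s_k)\le(1-\eta)q_k$. If $\alpha^k=1$, then the steps of the cycle are the vectors $-d_i^k$, so $w_k$ and $s_k$ are $O(1/k)$, while $q_k\ge0$. In both cases (4) holds. **QED**

## 4 Global Convergence Analysis

The inner iterates play no further role. Write $G_k=\|\nabla f(x_1^k)\|$, and note that $\{G_k\}$ is bounded.

**Lemma 3** *Under Assumptions 1–5,*

$$
\sum_{k=1}^\infty G_ks_k<\infty\qquad\text{and}\qquad\sum_{k=1}^\infty\frac{G_k^2}{k}<\infty .
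$$

**Proof :** By Lemma 1, the condition numbers of the matrices $H_m^k$ are bounded by some $\kappa$. Hence $\|H_m^kp^k\|/\alpha^k\le\kappa q_k$, and (4) with the triangle inequality gives

$$
G_k+\frac{mL}2s_k\le(\kappa+1)\,q_k+\frac Ck . \tag{5}
$$

Put $\theta=\eta/(\kappa+1)\in(0,1)$. Then

$$
\begin{aligned}
f(x_1^{k+1})-f(x_1^k)
&\le\nabla f(x_1^k)^Tp^k+\frac{mL}2s_k^2\\
&=\Big(\nabla f(x_1^k)+\frac1{\alpha^k}H_m^kp^k\Big)^Tp^k+\frac{mL}2s_k^2-q_ks_k\\
&\le-\eta\,q_ks_k+\frac Ck s_k\\
&\le-\theta\,G_ks_k-\frac{\theta mL}2s_k^2+\frac{2C}k s_k\\
&\le-\theta\,G_ks_k+\frac{2C^2}{\theta mL\,k^2}.
\end{aligned}
$$

The first inequality is the descent lemma, obtained by integrating $\nabla f$ along $[x_1^k,x_1^{k+1}]$, where it is Lipschitz continuous with constant $mL$. The second follows from (4), the third from (5), and the last from completing the square in $s_k$. Since $f$ is bounded below, summing over $k$ shows that $\sum_kG_ks_k<\infty$.

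Next, $\alpha^k\ge1$ and Lemma 1 give $q_k\le\|H_m^k\|s_k=O(ks_k)$. Multiplying (5) by $G_k/k$, we obtain $G_k^2/k=O(G_ks_k+1/k^2)$. So the second series converges as well. **QED**

The theorem of Moriyama, Yamashita and Fukushima now follows.

**Theorem 1** *Let the iterates $x_i^k$ of EKF-S satisfy Assumptions 1–5. Then*

$$
\lim_{k\to\infty}\|\nabla f(x_1^k)\|=0 .
$$

*In particular, every cluster point of $\{x_1^k\}$ is a stationary point of problem (1).*

**Proof :** By Assumption 2, $G_k-G_{k+1}\le mLs_k$. Hence

$$
G_k^2-G_{k+1}^2\le2G_k(G_k-G_{k+1})\le2mL\,G_ks_k .
$$

Thus the sequence $G_k^2+2mL\sum_{l<k}G_ls_l$ is nondecreasing. Since $\{G_k\}$ is bounded and $\sum_lG_ls_l$ converges, this sequence has a finite limit, and so does $G_k^2$. The limit of $G_k^2$ is zero, because $\sum_kG_k^2/k<\infty$. The last assertion follows from the continuity of $\nabla f$. **QED**

## 5 Conclusion

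We have derived the global convergence theorem of [7] from the single inequality (4). The distinction between unit and larger stepsizes is confined to the last lines of the proof of Lemma 2. The Gauss-Newton form of the matrices is used only in Lemma 1. Therefore, under Assumptions 1–3, the same proof applies to iteration (3) with any symmetric positive definite matrices that satisfy the three estimates of that lemma.

## A The Domain of the Lipschitz Condition

We show that Theorem 1 fails if $X$ is required to contain only the iterates. Let $m=1$, identify $\Re^2$ with the complex plane, and write $\iota=\sqrt{-1}$. Put

$$
g_1(z)=(1-\iota)z+\frac{\iota}{4}(z^5-z),\qquad X=\{1,\iota,-1,-\iota\}.
$$

For $z\in X$ we have $z^4=1$, so $g_1(z)=(1-\iota)z$ and the complex derivative is $g_1'(z)=1$. Thus, on $X$, the real Jacobian is $I$ and $\nabla f(z)=(1-\iota)z$. Assumption 2 holds on $X$ with $L=\sqrt2$.

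Run EKF-S from $x_1^1=1$ with $\lambda^k=1$, $\delta^k=1$ and $\alpha^k=2k$. By induction,

$$
H_1^k=2kI,\qquad x_1^{k+1}=x_1^k-(1-\iota)x_1^k=\iota\,x_1^k\in X .
$$

Assumption 4 is clear, and Assumption 5 holds with $b=2$. For $\eta=1/4$ we have $\alpha_*^k=3k/\sqrt2>2k$, so Assumption 3 holds too. Nevertheless, $\|\nabla f(x_1^k)\|=\sqrt2$ for every $k$.
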